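\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Uncomputable Limit Values in the Nonexpansive Control of\\
Switch Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
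Goreac proved that the discounted and time-averaged values of a controlled
switch process have a common uniform limit if the dynamics are nonexpansive for
the Euclidean norm and preserve a compact set. We show that this theorem has no
effective version, even for coefficients that are semialgebraic over the
rationals. No algorithm distinguishes the limit value $0$ from the limit value
$1$ in dimension four, with seven modes, constant jump rates and an on/off
control. The same holds without jumps, for finite control sets, if the dimension
is unrestricted. We then determine which real numbers are limit values of such
semialgebraic systems, of any dimension, at rational initial states. They are
exactly the limits of computable rational sequences with finite $q$-variation
for some $q<\infty$. In particular, there is a single system with three modes,
polynomial on its invariant set, whose limit value cannot be approached by
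computable bounds from either side and whose values have no computable rate of
convergence.
\end{abstract}

\section{Introduction}

This paper asks how much quantitative information can be added to the existence
of a limit value in nonexpansive control. We work with piecewise deterministic
Markov processes (PDMP, see \cite{Davis}) of switch type. Such a process has a
mode $\gamma_t$ in a finite set and a state $X_t\in\R^N$. The state follows a
controlled flow and is displaced each time the mode changes. Given a running
cost $h$, the Abel and Ces\`aro values are
\[
v^{\delta}(\gamma_0,x_0)=\inf\,\mathbb{E}\int_0^\infty\delta e^{-\delta t}
h(\gamma_t,X_t,a_t)\,dt,\qquad
V_T(\gamma_0,x_0)=\inf\,\mathbb{E}\,\frac1T\int_0^T h(\gamma_t,X_t,a_t)\,dt,
\]
where the infima are over control policies.

Motivated by a model of the phage $\lambda$, Goreac \cite{Goreac} showed that
$v^\delta$ and $V_T$ converge uniformly to one function $v^*$, under an explicit
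Euclidean nonexpansivity condition on the flows and the jumps. This extends
theorems of Quincampoix and Renault \cite{QR} for differential equations and of
Buckdahn, Goreac and Quincampoix \cite{BGQ} for diffusions, which go back to
Renault's work on dynamic programming \cite{Renault}. Representation formulas
and linear programming bounds for long-run values have since been obtained in
related settings, see for instance \cite{RV,BG}. The proof in \cite{Goreac} is a
compactness argument. It provides neither a rate nor a way to evaluate $v^*$.

One cannot expect a rate for arbitrary Lipschitz coefficients, since an
arbitrarily slow motion can be hidden in them. The question is of interest for
models given by finitely many formulas, such as the phage model, which is built
from polynomials and minima. We therefore consider coefficients that are
semialgebraic over $\mathbb{Q}$. For these, the nonexpansivity condition can be
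checked by Tarski's algorithm. If there is no continuous component, then
$v^\delta$ is semialgebraic in $\delta$, so the convergence has a power rate and
the limit is an algebraic number, as in \cite{BK}.

The closest negative result that we know is that of Madani, Hanks and Condon
\cite{MHC}: the long-run value of an unobserved Markov decision process cannot
be approximated by an algorithm (see \cite{Rote} for the underlying results on
probabilistic automata). The belief dynamics of these processes are nonexpansive
for the $\ell^1$ norm, but in general not for a Euclidean norm, so the result
says nothing about the class of \cite{QR,Goreac}. The norm does matter in such
questions. The strict threshold problem, undecidable for stochastic matrices,
becomes decidable for unitary ones \cite{BJKP}. Moreover, the values considered
in \cite{MHC} can always be approached by computable bounds from one side
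\cite{CSZ}. The recent undecidability theorems \cite{Korda,SLL} concern the
stability of polynomial vector fields, with no nonexpansivity requirement.

Our first main result (Theorem \ref{ThFirst}) is that the limit value of
\cite{Goreac} cannot be approximated. This already happens in dimension four,
for systems shaped like the toy model of that paper: a scalar control multiplies
the vector field, and the jumps are uncontrolled and piecewise affine. In higher
dimension it also happens in the deterministic setting of \cite{QR}. The reason
is simple. Any matrix computation becomes nonexpansive once it is damped, at the
price of an exponentially small output. A controlled rotation can then collect
arbitrarily small outputs without loss.

Our second main result (Theorem \ref{ThSecond}) says exactly how far this goes.
A real number is the limit value of a semialgebraic nonexpansive system, at a
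rational initial state, if and only if it is the limit of a computable sequence
of rationals with finite $q$-variation for some $q<\infty$. The construction
writes such a number as the supremum of a bilinear form over two sets. The first
set is enumerated from the inside, and describes the states that the controller
can reach. The second is enumerated from the outside, and describes the states
that she can keep forever while the random mode tests them. As a consequence,
and in contrast with \cite{CSZ}, even one-sided approximation can fail.

The paper is organized as follows. Section \ref{SecPrel} fixes the setting and
Section \ref{SecMain} states the results. The four-dimensional example is
described in Section \ref{SecExample}. Sections \ref{SecProof1} and
\ref{SecProof2} contain the proofs of the two theorems. The Appendix gives an
extension lemma and two estimates based on viscosity solutions.

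\section{Preliminaries\label{SecPrel}}

\subsection{Notations}

Norms $|\cdot|$ and inner products are Euclidean. A map is nonexpansive if it is
$1$-Lipschitz. A vector field $f$ is dissipative if
$\langle f(x)-f(y),x-y\rangle\le0$ for all $x,y$. We write $\overline{B}^d(r)$
for the closed ball of center $0$ and radius $r$ in $\R^d$, and $\Pi_C$ for the
projection onto a closed convex set $C$. For a real number $z$, we put
$z^+=\max(z,0)$ and $\overline z=\max(-1,\min(z,1))$. The set $\N$ contains $0$.

\subsection{Controlled Processes of Switch Type}

We use the framework of \cite[Subsection 3.3]{Goreac}. The set of modes $\M$ is
finite, and controls are couples $a=(u,v)$ in a compact set $\UU=U\times V$. In
mode $\gamma$ the state solves $\dot x=f_\gamma(x,a)$. For each
$\theta\ne\gamma$, the process jumps from $(\gamma,x)$ to
$(\theta,G_{\gamma\theta}(x,a))$ at rate $\lambda_{\gamma\theta}(u)\geq0$. In
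the notation of \cite{Goreac},
\[
G_{\gamma\theta}(x,a)=x+g_\gamma(\theta,x,a),\qquad
\lambda_{\gamma\theta}(u)=\lambda_\gamma(u)\,Q^0(\gamma,u,\{\theta\}).
\]
The functions $f$, $g$, $\lambda_{\gamma\theta}$ and $h$ are bounded, uniformly
continuous, and Lipschitz in $x$ uniformly in $a$. Policies are piecewise open
loop: the control is a Borel function of the number of past jumps, the last
post-jump position and the time elapsed since that jump. A closed set
$\K\subset\R^N$ is invariant if, from every point of $\M\times\K$ and under
every policy, $X_t$ stays in $\K$ almost surely.

\subsection{Definitions}

A sequence of rationals is computable if an algorithm produces its $n$-th term
from $n$. A set of rational vectors is enumerable if an algorithm lists its
elements. We use the theorem of Davis, Putnam, Robinson and Matiyasevich
\cite{Mat}: every enumerable subset of $\N^j$ is the projection of the set of
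zeros in $\N^k$ of an integer polynomial, for some $k\ge j$. In particular, no
algorithm decides whether an integer polynomial has a zero in $\N^k$.

\begin{definition}
A system is \emph{algebraic} if $\UU$ is a subset of a Euclidean space, and
$\UU$ and the graphs of $f,G,\lambda,h$ are Boolean combinations of finitely
many polynomial inequalities with rational coefficients.
\end{definition}

\begin{definition}
The class $\mathcal W$ consists of the limits of those computable sequences of
rationals $(\alpha_n)$ that have finite $q$-variation for some $q\in[1,\infty)$:
\[
\sup_{n_0<n_1<\dots<n_j}\ \sum_{i=1}^{j}|\alpha_{n_i}-\alpha_{n_{i-1}}|^q<\infty .
\]
\end{definition}

The case $q=1$ gives the weakly computable numbers of \cite{AWZ}. These include
all limits of bounded monotone computable sequences, such as Chaitin's halting
probability. Classes defined by bounding the number of oscillations of the
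approximations are studied in \cite{ZLB}.

\section{Assumptions and Main Results\label{SecMain}}

\subsection{The Nonexpansive Framework}

The following is \cite[Condition 5]{Goreac}.

\begin{condition}\label{NonExp}
For all $\gamma\in\M$, $x,y\in\R^N$ and $a=(u,v)\in\UU$, there is
$a'=(u,w)\in\UU$ such that, for all $\theta\neq\gamma$,
\begin{gather*}
\langle f_\gamma(x,a)-f_\gamma(y,a'),x-y\rangle\le0,\qquad
|G_{\gamma\theta}(x,a)-G_{\gamma\theta}(y,a')|\le|x-y|,\\
|h(\gamma,x,a)-h(\gamma,y,a')|\le Lip(h)\,|x-y| .
\end{gather*}
\end{condition}

We call a system \emph{nonexpansive} if it satisfies Condition \ref{NonExp} and
has a compact invariant set $\K$. For such a system, \cite[Theorem 7]{Goreac}
states that $v^\delta$ and $V_T$ converge uniformly on $\M\times\K$, as
$\delta\to0$ and $T\to\infty$, to the same continuous function $v^*$. Initial
states are always taken in $\M\times\K$.

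In all our examples, $U$ is a single point and $h$ depends on $x$ alone.
Condition \ref{NonExp} holds in its strongest form, with $a'=a$. We describe the
coefficients on a compact convex invariant set, and Lemma \ref{LemExt} turns
them into coefficients on $\R^N$ that satisfy all the assumptions above.

\subsection{First Main Result (The Limit Value Cannot Be Approximated)}

\begin{theorem}\label{ThFirst}
In each of the two classes below, there is a computable sequence of algebraic
nonexpansive systems, with rational initial states $(\gamma_0,x_0)$, such that
$v^*(\gamma_0,x_0)\in\{0,1\}$ and no algorithm decides which case occurs.

(i) $N=4$, there are seven modes, and all the rates $\lambda_{\gamma\theta}$
equal $1$. The control set is $V=\{0,1\}$ (or $V=[0,1]$). On $\K$, each vector
field is $v$ times a linear field, and the jump maps and the cost are piecewise
affine and uncontrolled.

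(ii) There are no jumps, the control set is finite, and the vector fields and
the cost are piecewise affine on $\K$. The dimension and the number of controls
depend on the system.

For the sequence in (i), moreover, no algorithm produces from each system an
integer $T\geq1$ such that $|V_T-v^*|\le\frac12$ at the initial state. The same
is true with $v^{1/T}$ in place of $V_T$.
\end{theorem}

\subsection{Second Main Result (The Set of All Limit Values)}

\begin{theorem}\label{ThSecond}
For a real number $\alpha$, the following assertions are equivalent.

(i) $\alpha=v^*(\gamma_0,x_0)$ for some algebraic nonexpansive system and some
rational initial state.

(ii) The same holds for a system with three modes, all rates equal to $1$ and
$f=0$, which has the following form on a compact convex invariant set. The jump
maps are polynomials in the state and the control with rational coefficients,
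nonexpansive for each fixed control. The cost is a quadratic polynomial in the
state.

(iii) $\alpha\in\mathcal W$.

If (i) holds in dimension $N$, then (iii) holds with any $q>N+1$.
\end{theorem}

\begin{corollary}\label{Cor}
There is one system as in Theorem \ref{ThSecond} (ii), with a rational initial
state, such that at this state:

(a) no computable sequence of rational lower bounds converges to $v^*$, and no
computable sequence of rational upper bounds does;

(b) there is no computable sequence of integers $(T_k)_{k\geq1}$ such that
$|V_T-v^*|\le1/k$ for all $T\ge T_k$, and the same is true with $v^{1/T}$ in
place of $V_T$.
\end{corollary}

By (a), no effective hierarchy of linear or semidefinite programs can give
converging bounds on the limit value of every system in this class.

\begin{remark}
In Theorem \ref{ThSecond} (ii), the dimension depends on $\alpha$ and the
control set is infinite. We do not determine the limit values that occur in a
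given dimension, or with finitely many controls. We also leave open whether
$v^*$ can be approximated when $1\le N\le3$, a range that includes the planar
phage model of \cite{Goreac}.
\end{remark}

\section{An Example in Dimension Four\label{SecExample}}

\subsection{The Combinatorial Problem}

An instance of Post's correspondence problem is a list of pairs of words
$(r_i,s_i)$, $1\le i\le5$, over the alphabet $\{1,2\}$. We exclude the trivial
case in which both words of a pair are empty. A solution is a nonempty sequence
$i_1,\dots,i_n$ such that $r_{i_1}\cdots r_{i_n}=s_{i_1}\cdots s_{i_n}$. Neary
\cite{Neary} proved that, with five pairs, the existence of a solution is
undecidable.

We encode words as in Paterson \cite{Paterson}. Let $[r]$ be the integer whose
expansion in base $3$ is the word $r$, and let $|r|$ be the length of $r$. The
map $r\mapsto[r]$ is injective. Define linear maps of $\R^3$ by $A_0=I$ and
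\[
A_iy=c\,\bigl(3^{|r_i|}y_1+[r_i]y_3,\ 3^{|s_i|}y_2+[s_i]y_3,\ y_3\bigr),
\qquad1\le i\le5,
\]
where the rational $c>0$ is small enough to make them nonexpansive. With
$e_3=(0,0,1)$, we have
\[
A_{i_n}\cdots A_{i_1}e_3=c^n\bigl([r_{i_1}\cdots r_{i_n}],\,
[s_{i_1}\cdots s_{i_n}],\,1\bigr),\qquad i_1,\dots,i_n\in\{1,\dots,5\}.
\]
The function
$\varphi(y)=\frac12\bigl(\min(y_1,\,y_3-|y_1-y_2|)\bigr)^+$ is nonexpansive.
Since distinct integers differ by at least $1$,
\begin{equation}\label{test}
\varphi(A_{i_n}\cdots A_{i_1}e_3)>0\iff i_1,\dots,i_n\text{ is a solution.}
\end{equation}

\subsection{The Associated Switch Process}

Let $\M=\{0,1,\dots,5,*\}$, with all rates equal to $1$. The state is
$x=(y,z)\in\R^3\times\R$. The jumps are
\[
G_{\gamma\theta}(y,z)=
\begin{cases}
(A_\theta y,\ z)&\text{if }\gamma\ne*\text{ and }\theta\ne*,\\
((\varphi(y),0,0),\ \overline z)&\text{if }\theta=*,\\
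(e_3,\ \overline z)&\text{if }\gamma=*.
\end{cases}
\]
The vector field vanishes except in mode $*$, where it is the rotation
\[
\dot y_1=-vz,\qquad \dot y_2=\dot y_3=0,\qquad \dot z=vy_1 .
\]
The cost is $h=1-\overline z$, and the initial state is $\gamma_0=0$,
$x_0=(e_3,0)$.

All the jump maps are nonexpansive and the flow is isometric. Both preserve
$\K=\overline B^4(2)$, because $0\le\varphi\le1$ on this ball. Hence the system
is algebraic and nonexpansive, and it belongs to class (i) of Theorem
\ref{ThFirst}.

\section{Proof of the First Main Result (Theorem \ref{ThFirst})\label{SecProof1}}

\subsection{Step 1: The Limit Value of the Example}

Outside mode $*$, the component $y$ is always of the form
$A_{i_n}\cdots A_{i_1}e_3$ with $n\ge0$.

Suppose that the instance has no solution. By (\ref{test}) and induction, the
process enters mode $*$ with $(y_1,z)=(0,0)$, and the rotation fixes this point.
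Thus $z\equiv0$ under every policy, and $v^*(\gamma_0,x_0)=1$.

Suppose now that $i_1,\dots,i_n$ is a solution, and put
$\kappa=\varphi(A_{i_n}\cdots A_{i_1}e_3)>0$. In mode $*$, use $v=1$ as long as
$y_1>0$, and $v=0$ afterwards. Then $\overline z$ is nonnegative and
nondecreasing, and each rotation lasts at most $\pi/2$. Almost surely, the
sequence of modes
\[
*,\ 0,\ i_1,\ 0,\ i_2,\ \dots,\ 0,\ i_n,\ *,
\]
followed by a sojourn longer than $\pi/2$, occurs infinitely often. Each
occurrence replaces $\overline z^{\,2}$ by $\min(1,\overline z^{\,2}+\kappa^2)$.
So the cost vanishes after an almost surely finite time. Since $h\geq0$, we get
$v^*(\gamma_0,x_0)=0$. Neary's theorem now proves the assertion for class (i).

For the last assertion of the theorem, let $n$ be the length of a shortest
solution. Under every policy, the cost equals $1$ until the $n$-th jump. The
probability that this jump occurs before time $t$ is at most $6t/n$. Hence $V_T$
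and $v^{1/T}$ are at least $1-6T/n$ at the initial state. If either is within
$\frac12$ of $v^*=0$, then $n\le12T$. An algorithm producing $T$ would therefore
reduce Post's problem to a finite search.

\subsection{Step 2: Systems without Jumps}

A flow can be followed for any real duration. We force durations to be close to
multiples of $\pi$ by means of sines, as in \cite{Richardson,Laczkovich}; see
\cite{OPSW} for related results on products of matrix exponentials.

Let $P\in\mathbb Z[n_1,\dots,n_k]$ have degree $m\ge1$. For
$t=(t_0,\dots,t_k)$, consider the polynomial
$\widetilde P(t)=t_0^mP(t_1/t_0,\dots,t_k/t_0)$. Compute an integer $M\ge1$ such
that $|\nabla\widetilde P(t')|\le M(1+|t|^2)^m$ whenever $|t'-t|\le1$, and set
\[
E(t)=\widetilde P(t)^2+(t_0-3)^2+4M^2(1+|t|^2)^{2m}\sum_{j=0}^k\sin^2t_j-1 .
\]
We claim that $E$ takes a negative value on $\R_+^{k+1}$ if and only if $P$ has
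a zero in $\N^k$. If $P(n)=0$, then $E(\pi,\pi n)=(\pi-3)^2-1<0$. Conversely,
let $E(t)<0$. Then $2<t_0<4$, so the point of $\pi\N^{k+1}$ nearest to $t$ has
the form $(\pi,\pi n)$. Its distance to $t$ is at most
$\frac\pi2(\sum_j\sin^2t_j)^{1/2}<M^{-1}(1+|t|^2)^{-m}$. Hence
$\pi^m|P(n)|\le|\widetilde P(t)|+1<2$, and $P(n)=0$.

Let $\mm(t)\in\R^D$ list the monomials in the functions $t_j,\sin t_j,\cos t_j$
whose degree is at most that of $E$. There are integer matrices $B_j$ such that
$\partial_j\mm=B_j\mm$. Thus $e^{sB_j}$ acts on $\mm(t)$ by adding $s$ to $t_j$.
Choose an integer $c\ge\max_j\|B_j\|$. Choose a rational linear form $\ell$ of
norm at most $1$ such that $\ell\circ\mm$ is a positive multiple of $-E$. Let
$y_0$ be a positive rational multiple of $\mm(0)$ with $|y_0|\le1$.

The state is $(y,z)\in\R^D\times\R^2$, it starts at $(y_0,0)$, and the cost is
$h=1-\overline{z_2}$. There are $k+4$ controls:
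\[
\begin{array}{lll}
j\in\{0,\dots,k\}:&\dot y=(B_j-cI)y,&\dot z=0;\\
\text{load}:&\dot y=y_0-y,&\dot z=0;\\
\text{read}:&\dot y=-y,&\dot z=(\ell(y)^+-z_1,\ \overline{z_2}-z_2);\\
\text{turn}:&\dot y=0,&\dot z=(-z_2,\ z_1).
\end{array}
\]
All these fields are dissipative. For ``read'', this follows from
$-\xi^2+\xi\eta-\eta^2\le0$ and from the fact that $\overline{z_2}-z_2$ is
nonincreasing. The set $\K=\overline B^D(1)\times\overline B^2(2)$ is invariant.
For ``read'', note that $\langle\dot z,z\rangle\le|z_1|+|z_2|-|z|^2<0$ when
$|y|\le1$ and $|z|=2$.

Suppose that $P$ has no zero. Then $\ell\le0$ on the closed convex cone
generated by $\mm(\R_+^{k+1})$. Each of the flows of $y$ preserves this cone. So
$y$ stays in it under piecewise constant controls and, by approximation, under
all measurable controls. Hence $z\equiv0$ and the limit value is $1$.

Suppose that $P$ has a zero, and fix $t\in\R_+^{k+1}$ with $E(t)<0$. Start from
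any state with $|y|\le1$, $z_1=0$ and $0\le z_2<1$. Apply ``load'' for a fixed,
sufficiently long time, and then each control $j$ for the time $t_j$. This gives
$\ell(y)\ge\kappa$, where $\kappa>0$ does not depend on the starting state.
Apply ``read'' for one unit of time, which gives $z_1\ge\kappa/e$. Finally apply
``turn'' until $z_1=0$. This round increases $z_2^2$ by at least $\kappa^2/e^2$.
After finitely many rounds $z_2\ge1$, and ``load'' keeps the cost at $0$ forever.
The limit value is therefore $0$. Since the existence of a zero is undecidable,
Theorem \ref{ThFirst} is proved.

\section{Proof of the Second Main Result (Theorem \ref{ThSecond})\label{SecProof2}}

Clearly (ii) implies (i). Step 1 shows that (i) implies (iii). Steps 2 to 4 show
that (iii) implies (ii).

\subsection{Step 1: Limit Values Belong to $\mathcal W$}

Fix a nonexpansive system and a constant $L>0$ with $L\ge Lip(h)$. We replace
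the flow by frequent small jumps. Let $\Phi^{\gamma,a}_\tau$ be the flow of
$f_\gamma(\cdot,a)$ at time $\tau>0$, and put
\begin{align*}
\mathcal J^a\psi(\gamma,x)&=\sum_{\theta\ne\gamma}\lambda_{\gamma\theta}(u)
\bigl(\psi(\theta,G_{\gamma\theta}(x,a))-\psi(\gamma,x)\bigr),\\
\mathcal L^a_\tau\psi(\gamma,x)&=\tau^{-1}
\bigl(\psi(\gamma,\Phi_\tau^{\gamma,a}x)-\psi(\gamma,x)\bigr)
+\mathcal J^a\psi(\gamma,x).
\end{align*}
If $\Lambda\ge\tau^{-1}+\sup\sum_\theta\lambda_{\gamma\theta}$, the operator
\[
\mathcal B\psi=(\delta+\Lambda)^{-1}\min_{a\in\UU}
\bigl[\delta h(\cdot,a)+\Lambda\psi+\mathcal L^a_\tau\psi\bigr]
\]
is a contraction of ratio $\Lambda/(\delta+\Lambda)$ on bounded continuous
functions. Its fixed point $v_\tau^\delta$ solves
\begin{equation}\label{scheme}
\delta v^\delta_\tau=\min_{a\in\UU}
\bigl[\delta h(\cdot,a)+\mathcal L_\tau^av_\tau^\delta\bigr].
\end{equation}
The next proposition is proved in the Appendix.

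\begin{proposition}\label{PropScheme}
The functions $v^\delta(\gamma,\cdot)$ are $L$-Lipschitz on $\R^N$. There is a
constant $C$ such that $\|v^\delta-v^\delta_\tau\|_\infty\le C\sqrt\tau/\delta$
for all $\delta,\tau\in(0,1]$.
\end{proposition}

We now compare three discounts. The idea of looking for a state at which all the
shorter averages are favorable is familiar from the maximal ergodic lemma and
from \cite{LS,Renault}. Here such a state is found by the maximum principle.

\begin{lemma}\label{LemThree}
Let $0<\delta_1<\delta_2<\delta_3\le1$. If the maximum of
$v^{\delta_1}-v^{\delta_2}$ over $\M\times\K$ is positive, then
$v^{\delta_3}\le v^{\delta_2}$ at every point where this maximum is attained.
\end{lemma}

\begin{proof}
Write $\delta_2=(1-t)\delta_1+t\delta_3$ with $0<t<1$. Put
$w_i=v_\tau^{\delta_i}$ and
\[
\Psi=(1-t)(w_1-w_2)+t(w_3-w_2).
\]
Invariance under constant controls, together with continuity, shows that
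$\Phi_\tau^{\gamma,a}$ preserves $\K$, and that $G_{\gamma\theta}(\cdot,a)$ does
so when $\lambda_{\gamma\theta}(u)>0$. Hence $\mathcal L^a_\tau\Psi\le0$, for
every $a$, at a maximum point of $\Psi$ over $\M\times\K$. At such a point,
choose $a$ attaining the minimum in (\ref{scheme}) for $w_2$. Then
$\mathcal L_\tau^aw_i\ge\delta_i(w_i-h)$, with equality for $i=2$. The terms
containing $h$ cancel, and we obtain
\[
0\ge(1-t)\delta_1(w_1-w_2)+t\delta_3(w_3-w_2)
=\delta_3\Psi-(1-t)(\delta_3-\delta_1)(w_1-w_2).
\]
Therefore $\Psi\le(1-t)\max_{\M\times\K}(w_1-w_2)^+$ on $\M\times\K$. Let
$\tau\to0$, and evaluate the resulting inequality at a maximum point of
$v^{\delta_1}-v^{\delta_2}$.
\end{proof}

Put $\widehat v^{\,\delta}=\sup_{\delta\le\delta'\le1}v^{\delta'}$. These
functions are $L$-Lipschitz in $x$, and they increase as $\delta$ decreases. At
a point as in Lemma \ref{LemThree} we have
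$\widehat v^{\,\delta_2}=v^{\delta_2}$. Consequently, for
$0<\delta_1<\delta_2\le1$,
\[
\max_{\M\times\K}\,(v^{\delta_1}-v^{\delta_2})\le
\max_{\M\times\K}\,(\widehat v^{\,\delta_1}-\widehat v^{\,\delta_2}).
\]
Given $\eps\in(0,1]$, choose an $\eps/(4L)$-net $\mathcal N\subset\K$ with
$O(\eps^{-N})$ points. Let $W(\delta)$ be the sum of $\widehat v^{\,\delta}$
over $\M\times\mathcal N$. This function is monotone, and its total variation is
at most $B=2\|h\|_\infty|\M||\mathcal N|$. The previous inequality gives
\begin{equation}\label{up}
v^{\delta_1}(\gamma_0,x_0)-v^{\delta_2}(\gamma_0,x_0)\le
W(\delta_1)-W(\delta_2)+\eps/2 .
\end{equation}

Consider the increments of $v^\delta(\gamma_0,x_0)$ along a decreasing sequence
of discounts in $(0,1]$. If $j$ of them are at least $\eps$, then
$j\eps/2\le B$ by (\ref{up}). If $j$ of them are at most $-\eps$, apply
(\ref{up}) to the gaps between them. This gives
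$-2\|h\|_\infty\le-j\eps+B+j\eps/2$. In both cases $j=O(\eps^{-N-1})$, uniformly
in the sequence. Summing over dyadic values of $\eps$, we find that
$(v^{1/n}(\gamma_0,x_0))_{n\geq1}$ has finite $q$-variation for every $q>N+1$.

Assume now that the system is algebraic and that $x_0$ is rational. By Tarski's
algorithm, one can compute finite nets of $\UU$ made of algebraic points, the
values of the coefficients at algebraic points, and moduli of uniform continuity
for the coefficients. The flows are computed by Euler's method. Hence
$\mathcal B^j0\,(\gamma_0,x_0)$ can be computed to any precision, uniformly in
$j$ and in rational $\delta,\tau$. Using the contraction ratio and Proposition
\ref{PropScheme}, with a fixed integer bound for $C$, we can compute rationals
$\alpha_n$ such that $|\alpha_n-v^{1/n}(\gamma_0,x_0)|\le2^{-n}$. These errors
are summable, so $(\alpha_n)$ has finite $q$-variation for every $q>N+1$. Its
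limit is $v^*(\gamma_0,x_0)$.

\subsection{Step 2: A Bilinear Representation of the Numbers in $\mathcal W$}

\begin{lemma}\label{LemBilinear}
Let $\alpha\in\mathcal W$. There are $d\ge1$ and an enumerable set $\mathcal E$
of rational couples $(z,s)\in\R_+^d\times\R_+$, with $z_1+\dots+z_d+s\le1$, that
have the following property. If
\[
F=\{p\in[0,1]^d:\langle z,p\rangle\le s\text{ for all }(z,s)\in\mathcal E\},
\qquad
\rho=\sup\{\langle z,p\rangle:(z,s)\in\mathcal E,\ p\in F\},
\]
then $\rho\ge\frac13$ and $\alpha=c_0-c_1\rho$ for some rationals $c_0$ and
$c_1>0$.
\end{lemma}

\begin{proof}
Let $(\alpha_n)_{n\geq0}$ be a computable sequence of finite $q$-variation that
converges to $\alpha$. We may take $q$ to be an integer. A decreasing affine map
with rational coefficients sends it to a sequence $(\beta_n)$ in $[0,1]$ whose
$q$-variation sums are at most $\frac14$. Let $\Sigma_n$ be the largest such sum
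with all indices at most $n$. Then $\Sigma_j-\Sigma_i\ge|\beta_j-\beta_i|^q$ for
$i\le j$. The dyadic numbers
\[
t_n=\sum_{l=1}^n2^{-l-2}\bigl\lceil2^{l+2}(\Sigma_l-\Sigma_{l-1})\bigr\rceil
\in[0,\tfrac12]
\]
form a computable nondecreasing sequence, and
$|\beta_j-\beta_i|\le(t_j-t_i)^{1/q}$ for $i\le j$.

We next trade the exponent $1/q$ for dimension, in the spirit of Assouad's
embedding \cite{Assouad}. Let $m=4q$. For a binary sequence
$\omega=(\omega_n)_{n\ge1}$, define $t(\omega)\in[0,1]$ and
$w(\omega)\in[0,\frac13]^m$ by
\[
t(\omega)=\sum_{n\ge1}\omega_n2^{-n},\qquad
w_l(\omega)=\sum_{n\ge1}\omega_{(n-1)m+l}\,4^{-n},\quad1\le l\le m.
\]
If $\omega$ and $\omega'$ first differ in their $n$-th block of $m$ digits, then
$|t(\omega)-t(\omega')|\le2^{-(n-1)m}$ and
$|w(\omega)-w(\omega')|\ge\frac234^{-n}$. Hence
\[
|t(\omega)-t(\omega')|^{1/q}\le36\,|w(\omega)-w(\omega')|^2 .
\]
Let $\omega^i$ be the terminating expansion of $t_i$, and let $\omega^*$ be a
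cluster point of $(\omega^i)$. Put $w^i=w(\omega^i)$, which is rational, and
$w^*=w(\omega^*)$. Since $t(\omega^*)=\sup_jt_j$, we get
\begin{equation}\label{snow}
\beta_i-36|w^i-w^*|^2\le\beta_j\qquad\text{for }i\le j.
\end{equation}

Take $d=m+2$ and $\kappa=1/(106m)$, and set
\begin{gather*}
z^i=\kappa\bigl(72w^i,\ 36m,\ \beta_i+4m-36|w^i|^2\bigr),\qquad
s^j=\kappa(40m+\beta_j),\\
\mathcal E=\{(z^i,s^j):i\le j\},\qquad
p^*=\bigl(w^*,\ 1-|w^*|^2/m,\ 1\bigr)\in[0,1]^d .
\end{gather*}
The coordinates of $(z^i,s^j)$ are nonnegative, and their sum is at most
$\kappa(104m+2)\le1$. Every $p\in F$ satisfies
$\langle z^i,p\rangle\le\lim_js^j$ for all $i$, so $\rho\le\lim_js^j$. On the
other hand,
\[
\langle z^i,p^*\rangle=\kappa\bigl(40m+\beta_i-36|w^i-w^*|^2\bigr).
\]
By (\ref{snow}), $p^*\in F$. Along a subsequence $w^i\to w^*$, and so
$\rho=\lim_js^j=\kappa(40m+\lim_j\beta_j)$. Both assertions follow.
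\end{proof}

\subsection{Step 3: Construction of the System}

Fix $\alpha\in\mathcal W$, and let $d,\mathcal E,F,\rho,c_0,c_1$ be as in Lemma
\ref{LemBilinear}. Let $\M=\{0,1,2\}$, with all rates equal to $1$, and let
$f=0$. The state $x=(y,z,\zeta)$ has three components. The mode makes $y$ run
through the integer vectors. The component $z$ is driven towards a first
coordinate of an element of $\mathcal E$. The component $\zeta$ holds a point
$p$, and can keep its norm forever only if $p\in F$.

\medskip\textbf{(A) The Diophantine equation.} Split the coordinates of
$n\in\N^{4(d+2)}$ into $d+2$ groups of four. Let $S_j(n)$ be the sum of the
squares in the $j$-th group, and let $S=S_1+\dots+S_{d+2}$. The set of $n$ such
that
\begin{equation}\label{dioph}
S(n)>0\quad\text{and}\quad
\bigl(S_1(n),\dots,S_{d+1}(n)\bigr)/S(n)\in\mathcal E
\end{equation}
is enumerable. It is therefore the projection of the zeros in $\N^k$ of an
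integer polynomial $P$. From now on $n\in\N^k$, and the $S_j$ depend on the
first $4(d+2)$ coordinates. Every zero of $P$ satisfies (\ref{dioph}). By
Lagrange's four-square theorem, every element of $\mathcal E$ comes from a zero
of $P$.

\medskip\textbf{(B) The component $y$.} We use the classical linear
representation of polynomials, see for instance \cite{BHHKP}. Let
$\mm(n)\in\R^D$ now list the monomials in $n$ of degree at most $2\deg P+2$, and
let $y_0=\mm(0)$, a unit vector. There are integer matrices $M_1,M_2$ such that
\[
M_1\mm(n)=\mm(n_1+1,n_2,\dots,n_k),\qquad M_2\mm(n)=\mm(n_2,\dots,n_k,n_1).
\]
Choose a rational $c>0$ with $c\max(1,\|M_1\|,\|M_2\|)\le\frac12$, and put
\[
A_{01}y=cM_1y,\qquad A_{02}y=cM_2y,\qquad A_{20}y=y_0,\qquad
A_{10}y=A_{12}y=A_{21}y=cy .
\]
These affine maps are $\frac12$-Lipschitz. They preserve $\overline B^D(1)$ and
the set $Y=\{t\,\mm(n):t\ge0,\ n\in\N^k\}$. The transition $2\to0$ resets $n$ to
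$0$. The loop $0\to1\to0$ increments $n_1$, and the loop $0\to2\to1\to0$ shifts
the coordinates cyclically. Hence:
\begin{quote}
(R) For every $n\in\N^k$, there are $t>0$ and a finite path of modes, beginning
with $2\to0$, along which the maps $A_{\gamma\theta}$ send every $y$ to
$t\,\mm(n)$.
\end{quote}

\textbf{(C) The component $z$.} Let
$\Delta=\{z\in\R^d_+:\sum_jz_j\le1\}$. The polynomials $n_i$ and $n_iP(n)$ are
linear forms in $\mm(n)$. Summing squares of these forms, we obtain rational
quadratic forms $\nu_1,\dots,\nu_d,\sigma$ on $\R^D$ such that $\nu_j\ge0$ and
$\sum_j\nu_j\le\sigma$ everywhere, and
\begin{equation}\label{forms}
\nu_j(\mm(n))=\eta\,S_j(n),\qquad
\sigma(\mm(n))=\eta\,\bigl(1+2P(n)^2\bigr)S(n).
\end{equation}
Write $\nu=(\nu_1,\dots,\nu_d)$. We take the rational $\eta>0$ so small that, on
$\overline B^D(1)$, we have $\sigma\le\frac12$ and the map
$y\mapsto\nu(y)-\sigma(y)z$ is $\frac12$-Lipschitz for each $z\in\Delta$. For
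$b\in[0,\frac12]$, put
\[
H_b(y,z)=\bigl(1-b^2-b\,\sigma(y)\bigr)z+b\,\nu(y).
\]
This is a convex combination of $z$, $0$ and, if $\sigma(y)>0$, the point
$\nu(y)/\sigma(y)\in\Delta$. Moreover,
$|H_b(y,z)-H_b(y',z')|\le(1-b^2)|z-z'|+\frac b2|y-y'|$. Since
$(1-b^2)^2+b^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pump}
|H_b(y,z)-H_b(y',z')|^2\le|z-z'|^2+\tfrac14|y-y'|^2 .
\end{equation}

\textbf{(D) The component $\zeta$.} There is a polynomial $Q(y,p)$ with integer
coefficients, linear in $y$, such that
\[
Q(\mm(n),p)=S_{d+1}(n)+P(n)^2S(n)-\sum_{j=1}^dS_j(n)p_j .
\]
Let $p\in[0,1]^d$. The right-hand side is nonnegative when $P(n)\ne0$. So, by
(A),
\begin{equation}\label{member}
p\in F\iff Q(y,p)\ge0\ \text{ for all }y\in Y .
\end{equation}
Let $R=d+2$. For $(y,p)\in\overline B^D(1)\times[0,1]^d$, define the unit vector
\[
\xi(y,p)=R^{-1}\Bigl(y,\ p,\ \sqrt{R^2-|y|^2-|p|^2}\Bigr)\in\R^{D+d+1}.
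\]
Here $|y|^2+|p|^2<R^2/2$. Hence $\xi$ is Lipschitz and injective, and any two of
its values have a positive inner product. We write $\zeta^{\rm mid}\in\R^d$ for
the middle block of a vector $\zeta\in\R^{D+d+1}$.

\medskip\textbf{(E) The system.} The control set is the compact semialgebraic
set
\[
V=\bigl\{v=(b,\widehat y,p)\in[0,\tfrac12]\times\overline B^D(1)\times[0,1]^d:
\ Q(\widehat y,p)\ge0\bigr\}.
\]
On $\K=\overline B^D(1)\times\Delta\times\overline B^{D+d+1}(1)$, the jumps and
the cost are
\begin{gather*}
G_{\gamma\theta}(x,v)=\Bigl(A_{\gamma\theta}y,\ \ H_b(y,z),\ \
\langle\xi(\widehat y,p),\zeta\rangle\,\xi(A_{\gamma\theta}\widehat y,p)\Bigr),\\
h(x)=c_0-c_1r(x),\qquad r(x)=R\,\langle z,\zeta^{\rm mid}\rangle .
\end{gather*}
The initial state is $\gamma_0=0$, $x_0=(y_0,0,\xi(0,0))$, which is rational.

The jump maps preserve $\K$. For fixed $v$, their first two components form a
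nonexpansive map of $(y,z)$ by (\ref{pump}), and the third is a linear map of
$\zeta$ of norm $1$. So they are nonexpansive. The square roots in
$\xi(\widehat y,p)$ and $\xi(A_{\gamma\theta}\widehat y,p)$ depend on the
control alone. After adjoining them to $v$ as additional coordinates, the
control set is still compact and semialgebraic, and the jump maps are
polynomials with rational coefficients. The system has the form required in
(ii).

\subsection{Step 4: Identification of the Limit Value}

It remains to prove that the optimal Abel mean of the reward $r$ tends to $\rho$
as $\delta\to0$. This gives $v^*(\gamma_0,x_0)=c_0-c_1\rho=\alpha$.

\medskip\underline{The reward $\rho$ can be approached.} Fix $p\in F$ and
$(z^*,s)\in\mathcal E$. Let $n$ be a zero of $P$ corresponding to $(z^*,s)$, and
let $y^*=t\,\mm(n)$ be given by (R). By (\ref{forms}), $\sigma(y^*)>0$ and
$\nu(y^*)=\sigma(y^*)z^*$. Fix also $\eps\in(0,\frac12]$ and a large integer
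$J$.

Between the jumps numbered $i$ and $i+1$, where $i\ge0$, we use the following
constant control. Take $b=\eps$ if $y=y^*$, and $b=0$ otherwise. Read
$\widehat y$ from the representation $\zeta=|\zeta|\,\xi(\widehat y,p')$. As
third coordinate take $p_i=\min(\frac{i+1}J,1)\,p$, which belongs to $F$. By
induction, $\zeta$ is nonzero and has such a representation, with
$\widehat y\in Y$. So the control belongs to $V$ by (\ref{member}). At states
where this rule is not defined, which are never visited, we use the control $0$.

For unit vectors, $\langle\xi,\xi'\rangle=1-\frac12|\xi-\xi'|^2$. Each of the
first $J$ jumps therefore multiplies $|\zeta|$ by $1-O(J^{-2})$, as in the
quantum Zeno effect \cite{MS}. From then on $|\zeta|=1-O(1/J)$ is constant, and
$R\zeta^{\rm mid}=|\zeta|\,p$. The path in (R) occurs infinitely often almost
surely. Hence $z$ converges almost surely to the fixed point of the contraction
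$H_\eps(y^*,\cdot)$, which is $\nu(y^*)/(\sigma(y^*)+\eps)$. By dominated
convergence, the Abel means of the expected reward tend to
\[
\bigl(1-O(1/J)\bigr)\frac{\sigma(y^*)}{\sigma(y^*)+\eps}\,\langle z^*,p\rangle .
\]
Let $J\to\infty$ and $\eps\to0$, and take the supremum over $z^*$ and $p$.

\medskip\underline{The reward $\rho$ cannot be exceeded.} The set
\[
Z=\{z\in\Delta:\langle z,p\rangle\le\rho\text{ for all }p\in F\}
\]
is closed and convex, and contains $0$. It also contains $\nu(y)/\sigma(y)$
whenever $y=t\,\mm(n)$ and $\sigma(y)>0$. If $P(n)=0$, this follows from the
definition of $\rho$. If $P(n)\ne0$, the coordinates of this point have sum at
most $\frac13\le\rho$, by (\ref{forms}). Thus $z$ stays in $Z$ under every
policy. Likewise, $\zeta$ stays in the compact set of the multiples of values of
$\xi$ by factors in $[0,1]$.

Take discounts $\delta\to0$ and arbitrary policies. Let $\mu_\delta$ be the
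corresponding discounted occupation measures of $(\gamma,x,v)$, and let $\mu$ be
a weak limit point. For every continuous $\psi$ on $\M\times\K$, Dynkin's
formula gives
$\int\mathcal J^v\psi\,d\mu_\delta
=\delta\bigl(\int\psi\,d\mu_\delta-\psi(\gamma_0,x_0)\bigr)$. Hence
\begin{equation}\label{stat}
\int\sum_{\theta\ne\gamma}
\bigl(\psi(\theta,G_{\gamma\theta}(x,v))-\psi(\gamma,x)\bigr)\,d\mu=0 .
\end{equation}
Let $\mathcal S$ be the support of $\mu$, and let $\mathcal S'$ be its
projection on $\M\times\K$. We apply (\ref{stat}) twice.

First take $\psi=|\zeta|$. The integrand is continuous, and on $\mathcal S$ it
equals $2(\langle\xi(\widehat y,p),\zeta\rangle-|\zeta|)\le0$. So it vanishes on
$\mathcal S$, that is,
\begin{equation}\label{truth}
\zeta=|\zeta|\,\xi(\widehat y,p)\qquad\text{on }\mathcal S .
\end{equation}
Next take for $\psi$ the distance to $\mathcal S'$. We find that
$(\theta,G_{\gamma\theta}(x,v))\in\mathcal S'$ whenever
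$(\gamma,x,v)\in\mathcal S$ and $\theta\ne\gamma$.

Consider a point of $\mathcal S$ with mode $\gamma$, control $(b,\widehat y,p)$
and $\zeta\ne0$. For each $\theta\ne\gamma$, there is then a point of
$\mathcal S$ with mode $\theta$ whose third state component is
$|\zeta|\,\xi(A_{\gamma\theta}\widehat y,p)\neq0$. By (\ref{truth}) and the
injectivity of $\xi$, its control has the form
$(b',A_{\gamma\theta}\widehat y,p)$, with the same $p$. We can iterate this
along any path of modes. All the controls obtained belong to $V$. By (R) and the
linearity of $Q(\cdot,p)$, we get $Q(\mm(n),p)\ge0$ for every $n$. So $p\in F$
by (\ref{member}), and
\[
r(x)=|\zeta|\,\langle z,p\rangle\le\rho
\]
at the point considered. At the points of $\mathcal S$ where $\zeta=0$, we have
$r=0$. Therefore $\int r\,d\mu\le\rho$. Taking asymptotically optimal policies
completes the proof of Theorem \ref{ThSecond}.

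\subsection{Proof of Corollary \ref{Cor}}

By \cite{AWZ}, some computable sequence of rationals with finite $1$-variation
has a limit $\alpha$ that is not the limit of any monotone computable sequence
of rationals. Apply Theorem \ref{ThSecond} to $\alpha$. Assertion (a) follows,
because running maxima of lower bounds, and running minima of upper bounds, are
monotone.

Suppose that $(T_k)$ is a computable rate for $V_T$. For every policy, the Abel
mean is the average of the Ces\`aro means with respect to the probability
$\delta^2Te^{-\delta T}dT$. So, at the initial state,
\[
v^\delta\ge\alpha-1/k-\|h\|_\infty(\delta T_k)^2 .
\]
We can thus compute rationals $\delta_k\to0$ such that
$v^{\delta_k}\ge\alpha-2/k$. This is also immediate if $(T_k)$ is a computable
rate for $v^{1/T}$. By Step 1, we can compute rationals $\alpha_k$ within $1/k$
of $v^{\delta_k}(\gamma_0,x_0)$. The numbers $\alpha_k+3/k$ are then upper
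bounds converging to $\alpha$, which contradicts (a).

\section{Appendix}

\subsection{Extension of the Coefficients}

\begin{lemma}\label{LemExt}
Let $\K\subset\overline B^N(R)$ be compact and convex, where $R\geq1$ is an
integer.

(i) Every nonexpansive map $G:\K\to\K$ has a nonexpansive extension
$\widetilde G$ to $\R^N$ such that $\widetilde G(x)-x$ is bounded.

(ii) Every dissipative Lipschitz field $f$ on $\R^N$ agrees on $\K$ with a
bounded dissipative Lipschitz field $\widetilde f$.
\end{lemma}

\begin{proof}
(i) Put $\varrho(x)=x$ if $|x|\le R$, and $\varrho(x)=(2R-|x|)^+x/|x|$
otherwise. This map is nonexpansive. Set
\[
\widetilde G(x)=G\bigl(\Pi_\K\varrho(x)\bigr)
+\bigl(x-\Pi_{\overline B^N(2R)}x\bigr).
\]
Both terms are nonexpansive. The second vanishes for $|x|\le2R$, and the first
is constant for $|x|\ge2R$. Cutting a segment where it meets the sphere
$|x|=2R$ shows that $\widetilde G$ is nonexpansive.

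(ii) Let $\chi(x)=\min(1,(3-|x|/R)^+)$ and
$\Theta(x)=\min((|x|-R)^+,2R)\,x/|x|$. Almost everywhere, $D\Theta$ is symmetric
and nonnegative, and $D\Theta\ge\frac12I$ on the annulus $2R\le|x|\le3R$. The
symmetric part of $D(\chi f)$ is nonpositive outside this annulus, and is at
most $R^{-1}\max_{|x|\le3R}|f(x)|\,I$ on it. So $\widetilde f=\chi f-M\Theta$ is
dissipative for any integer $M\ge2R^{-1}\max_{|x|\le3R}|f(x)|$.
\end{proof}

The cost is extended as $h\circ\Pi_\K$. In Section \ref{SecExample}, we extend
the field for $v=1$ and multiply it by $v$. All these formulas are effective.
They preserve semialgebraicity over $\mathbb Q$ and uniform continuity in the
control.

\subsection{Proof of Proposition \ref{PropScheme}}

We use the following fact, due to Soner \cite{Soner} and recalled in
\cite[Subsection 6.1]{Goreac}: $v^\delta$ is a bounded, uniformly continuous
viscosity solution of the Hamilton--Jacobi system. Explicitly, if $\phi$ is of
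class $C^1$ and $v^\delta(\gamma,\cdot)-\phi$ has a maximum at $x$, then
\begin{equation}\label{visc}
\delta v^\delta(\gamma,x)\le\min_{a\in\UU}\bigl[\delta h(\gamma,x,a)
+\langle f_\gamma(x,a),\nabla\phi(x)\rangle
+\mathcal J^av^\delta(\gamma,x)\bigr].
\end{equation}
At a minimum, the reverse inequality holds. Both estimates are obtained by
doubling the variables, as in \cite{CQ} and \cite{CI} for deterministic systems.
On $\K$, the Lipschitz bound is already in \cite{Goreac}. Below, $C$ denotes
constants that do not depend on $\delta,\tau,\eps$.

\medskip\underline{The Lipschitz bound.} For $\eps>0$, let
$\psi(x,y)=L\sqrt{|x-y|^2+\eps^2}+\eps\sqrt{1+|x|^2}$. The function
$v^\delta(\gamma,y)-v^\delta(\gamma,x)-\psi(x,y)$ attains its maximum at some
$(\gamma,x,y)$. Let $a$ attain the minimum in the reverse of (\ref{visc}) at
$x$, with $\phi=-\psi(\cdot,y)$. Let $a'$ be given by Condition \ref{NonExp},
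and use it in (\ref{visc}) at $y$, with $\phi=\psi(x,\cdot)$. The two controls
have the same jump rates. Subtracting the inequalities, and using maximality in
the jump terms, we get
\begin{align*}
\delta\bigl(v^\delta(\gamma,y)-v^\delta(\gamma,x)\bigr)\le{}&\delta L|x-y|
+\langle f_\gamma(x,a),\nabla_x\psi\rangle
+\langle f_\gamma(y,a'),\nabla_y\psi\rangle\\
&+\sum_{\theta\ne\gamma}\lambda_{\gamma\theta}(u)
\bigl(\psi(G_{\gamma\theta}(x,a),G_{\gamma\theta}(y,a'))-\psi(x,y)\bigr).
\end{align*}
By Condition \ref{NonExp} and the boundedness of $f,g,\lambda$, the right-hand
side is at most $\delta L|x-y|+C\eps$. So the maximum is at most $C\eps/\delta$.
Letting $\eps\to0$ proves the Lipschitz bound.

\medskip\underline{The error bound.} Now let
$\psi(x,y)=|x-y|^2/(2\sqrt\tau)+\eps\sqrt{1+|x|^2}$. For either choice of sign,
let $(\gamma,x,y)$ maximize
\[
\pm\bigl(v^\delta(\gamma,y)-v^\delta_\tau(\gamma,x)\bigr)-\psi(x,y).
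\]
Since $v^\delta$ is $L$-Lipschitz, $|x-y|\le L\sqrt\tau$. For the sign $+$, let
$a$ attain the minimum in (\ref{scheme}) at $x$, and use it in (\ref{visc}) at
$y$. For the sign $-$, let $a$ attain the minimum in the reverse of (\ref{visc})
at $y$, and use it in (\ref{scheme}) at $x$. In both cases, subtraction and
maximality give
\begin{align*}
\pm\delta\bigl(v^\delta(\gamma,y)-v_\tau^\delta(\gamma,x)\bigr)\le{}&
\delta L|x-y|+\langle f_\gamma(y,a),\nabla_y\psi\rangle
+\tau^{-1}\bigl(\psi(\Phi_\tau^{\gamma,a}x,y)-\psi(x,y)\bigr)\\
&+\sum_{\theta\ne\gamma}\lambda_{\gamma\theta}(u)
\bigl(\psi(G_{\gamma\theta}(x,a),G_{\gamma\theta}(y,a))-\psi(x,y)\bigr).
\end{align*}
We have $|\Phi^{\gamma,a}_\tau x-x-\tau f_\gamma(x,a)|\le C\tau^2$. So the
second and third terms together are at most
\[
\tau^{-1/2}\langle f_\gamma(x,a)-f_\gamma(y,a),x-y\rangle+C(\sqrt\tau+\eps).
\]
The last term is at most $C(\tau^{-1/2}|x-y|^2+\eps)$. Since $f$ is Lipschitz
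and $|x-y|\le L\sqrt\tau$, the maximum is at most $C(\sqrt\tau+\eps)/\delta$.
Restricting to $x=y$ and letting $\eps\to0$ completes the proof.

\end{document}
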